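# A sharp limit on same-data marker screening for the covariate-adjusted PC-algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The consistency theorem for the covariate-adjusted PC-algorithm (caPC) treats the genetic markers as fixed. In practice they are chosen by a scan of the same data. We ask how far the theorem extends to such markers.

**Results:** Suppose that a scan of $n$ individuals keeps all true markers, $o(n)$ in number, and at most $k$ false ones out of $N\gg k$ candidates. Suppose also that nonzero partial correlations are at least $\zeta$ on Fisher's $z$ scale. For sparse faithful Gaussian networks, caPC with a least squares first stage keeps its error rate under every such scan if $k\log(N/k)\le(1-\varepsilon)n\zeta/2$. When $\log N=o(\sqrt n)$, the constant $1/2$ cannot be raised. If also $\log k=o(\log N)$, no estimator that sees only the expressions and the retained markers can raise it.

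We then consider Gaussian markers scanned gene by gene, in independent windows, by rules based on inner products. When the true markers are retained, the residual cross-product matrix is exactly Wishart given its diagonal. Tests of undirected edges therefore remain exact, whereas caPC can return the moral graph in place of the true skeleton. In this setting, adjusting each test only for the markers of its own genes tolerates order $n/\log N$ markers per gene in networks of bounded degree.

**Supplementary information:** All proofs follow the references.

## 1 Introduction

Two genes regulated by the same variant can be correlated although neither acts on the other. Gao and Cui (2015) therefore regress expression on genetic markers and run the PC-algorithm on the residuals. Their theorem gives an error probability $O(\exp(-cn^{1-2d}))$ when nonzero partial correlations are at least of order $n^{-d}$. This is the rate of Kalisch and Bühlmann (2007) without markers.

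The markers are fixed in that theorem, which its authors justify by a preliminary scan for expression quantitative trait loci (eQTLs). In their application, the scan and the network use the same individuals. Of about 332 000 markers, the scan retained 3776 in cases and 3871 in controls, with 60 shared. Two random sets of these sizes would share about 44. It is thus natural to ask how many falsely selected markers the theorem can absorb.

Screening null covariates is known to inflate the fit of a regression (Freedman, 1983; Fan *et al.*, 2012), and including many covariates can bias a second estimation step (Cattaneo *et al.*, 2019). For $k$ covariates chosen from $N$, inference valid under all selection rules allows an error of order $\sqrt{k\log(N/k)/n}$ (Berk *et al.*, 2013; Bachoc *et al.*, 2018). For a target fixed in advance, the smaller order $k\log N/n$ appears in double selection (Belloni *et al.*, 2014) and in covariate-adjusted undirected graphs (Chen *et al.*, 2016). Weak true effects give lower bounds of that order (Cai and Guo, 2017). We do not claim this order as new.

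Our first contribution is the exact limit for caPC under arbitrary screening, with a lower bound for all estimators based on the screened data. The lower bound selects null markers so that the resulting data set cannot be distinguished from one with real genetic effects. Our second contribution is an exact finite-sample law under gene-by-gene screening. It shows that such screening affects directed and undirected graphs differently, and it leads to a procedure that exceeds the general limit. To our knowledge, these results are new.

Several ideas come from elsewhere. Fisher's $z$ equals Wyner's common information of a Gaussian pair (Xu *et al.*, 2016), which suggests the constant. Our construction combines the successive encoding of sparse regression codes (Venkataramanan *et al.*, 2014) with channel simulation by rejection sampling (Harsha *et al.*, 2010). It is related to the all-or-nothing threshold of Reeves *et al.* (2019). The exact law uses a selective likelihood (Fithian *et al.*, 2014); Saha *et al.* (2022) study a different selection problem for Gaussian correlations. That conditioning on descendants joins the parents of a collider is classical (e.g. Richardson and Spirtes, 2002).

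Section 2 gives the model and procedures, Section 3 the theory, and Section 4 examples with ordinary scans. Section 5 discusses limitations.

## 2 Model and estimation

### 2.1 Background

A covariance matrix is faithful to a directed acyclic graph (DAG) if its partial correlation $\rho_{ij|S}$ vanishes exactly when $S$ d-separates $i$ and $j$. The target is the completed partially directed acyclic graph (CPDAG), which represents the Markov equivalence class. The moral graph consists of the skeleton and an edge between any two nodes with a common child.

The PC-algorithm starts from the complete graph. At level $l=0,1,\ldots$, it tests each ordered adjacent pair $(i,j)$ given the sets of $l$ other current neighbours of $i$, and deletes the edge if a test accepts independence. Under faithfulness to a DAG of maximum degree at most $m$, it returns the CPDAG whenever all tests with $|S|\le m$ are answered correctly (Spirtes *et al.*, 2000; Kalisch and Bühlmann, 2007).

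### 2.2 A model with screened markers

Let
$$Y=XB+E,$$
where $Y$ is $n\times p$ and $X$ is the $n\times N$ matrix of all candidate markers. The rows of $E$ are i.i.d. $N(0,\Sigma)$ and independent of $X$, with $\Sigma$ positive definite. Subscripts on $X$, $Y$ and $E$ select columns.

The set $T$ of true markers indexes the nonzero rows of $B$. A screening rule is a possibly randomized function of $(X,Y)$ that returns a set $M$ of markers. We call $M$ *admissible* if $T\subseteq M$ and $|M\setminus T|\le k$. A rule is admissible if its output always is.

### 2.3 Two estimation procedures

Let $P_M$ be the projection onto the span of $X_M$, and put
$$W(M)=Y^\top(I-P_M)Y .$$
Write $\hat\rho_{ij|S}(M)$ for the partial correlations of $W(M)$, and $z(\rho)=\frac12\log\frac{1+\rho}{1-\rho}$.

By *caPC with threshold $\tau$* we mean the PC-algorithm that accepts independence when $|z(\hat\rho_{ij|S}(M))|\le\tau$. The threshold plays the role of the significance level. The first stage is that of Gao and Cui (2015) with zero penalty, which their condition on the tuning parameters permits.

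When each gene $j$ has its own selected set $M_j$, write $M_A=\bigcup_{j\in A}M_j$. The *local caPC* uses $M=M_{\{i,j\}\cup S}$ in the test of $i$ and $j$ given $S$.

## 3 Theoretical results

Parameters may depend on $n$ unless described as fixed. The constant $\varepsilon\in(0,1)$ is fixed throughout. We use the following conditions.

- **(C1)** $\Sigma$ is faithful to a DAG of maximum degree at most $m$, and $|z(\rho_{ij|S})|\ge\zeta$ whenever $\rho_{ij|S}\neq0$.
- **(C2)** $\zeta=O(1)$ and $(m+2)\log p=o(n\zeta^2)$.
- **(C3)** $k\ge1$, $|T|+k=o(n)$ and $N/k\to\infty$.
- **(C4)** $\log N=o(\sqrt n)$. The markers outside $T$ are independent of $X_T$ and have i.i.d. entries from a fixed sub-Gaussian law $\mu$ with mean 0 and variance 1.

Condition (C2) covers the regime of Kalisch and Bühlmann (2007), where $p$ is polynomial in $n$, $m=O(n^{1-b})$ and $\zeta\asymp n^{-d}$ with $d<b/2$. Condition (C4) is used only for lower bounds. It allows standardized Bernoulli markers and genotypes. Put
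$$L=\log(N/k),\qquad L_*=\big(\sqrt{\log N}-\sqrt{\log k}\big)^2\le L .$$

### 3.1 Arbitrary screening

For a positive definite $2\times2$ matrix $A$, let $z(A)$ be the Fisher transform of its correlation.

**Lemma 1.** *Let $A,A'$ be positive definite $2\times2$ matrices, and let $\lambda_1\le\lambda_2$ be the eigenvalues of $A^{-1}A'$. Then*
$$|z(A')-z(A)|\le\tfrac12\log(\lambda_2/\lambda_1).$$
*If $A'\preceq A$, the right side is at most $\frac12\log(\det A/\det A')$.*

**Lemma 2.** *Let $|S|\le m$, $1\le k\le N$ and $n_0=n-|T|-k-m-1\ge1$. For any $X$, any $x,y>0$ and any $\eta\in(0,1)$,*
$$\mathbb P\Big(\max_{M\text{ admissible}}|z(\hat\rho_{ij|S}(M))-z(\rho_{ij|S})|>x+y\Big)\le(\cosh x)^{-n_0}+\Big(\frac{eN}{\eta k}\Big)^ke^{-(1-\eta)n_0y}.$$

**Lemma 3.** *Assume (C3) and (C4), with $T=\emptyset$ and $k\to\infty$. Let $U\sim N(0,I_n)$ be independent of $X$, and let $0<\delta=O(1)$ satisfy $n\delta\le(1-\varepsilon)kL$. There exist a random matrix $X^\circ$ with at most $k$ columns, a deterministic vector $\beta$ with nonzero entries, and a rule based on $(X,U)$, with the following properties.*

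*(i) The law of $(X^\circ,U)$ is within $o(1)$ in total variation of a law $\mathcal Q$ under which $U-X^\circ\beta$ is $N(0,e^{-2\delta}I_n)$ and independent of $X^\circ$. Also, $\|\beta\|_\infty^2=O(\delta/k)$ and $\|X^\circ\|_{\rm op}=O_p(\sqrt n)$.*

*(ii) For each column of $X^\circ$, the rule searches a separate block of candidates. It selects either a candidate equal to that column or nothing. It misses $o_p(k)$ columns.*

*(iii) If $N\ge k^{1+\varepsilon}$ and $n\delta\le(1-\varepsilon)kL_*$, it misses no column with probability tending to one.*

Lemma 1 bounds the change in Fisher's statistic by the fit that the markers achieve. Lemma 2 shows that selection can then move the statistic by at most about $kL/n$. Lemma 3 shows that null markers can achieve this fit. Under the stronger condition in (iii), they do so while imitating real effects.

**Theorem 1.** *Assume (C1)–(C3), and let $X$ be arbitrary. Suppose that*
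$$kL\le(1-\varepsilon)\,n\zeta/2 .$$
*For some $c>0$ and all large $n$, with probability at least $1-\exp(-cn\zeta^2)$, caPC with $\tau=\zeta/2$ returns the true CPDAG simultaneously for all admissible $M$.*

With $\zeta\asymp n^{-d}$, this is the rate of Gao and Cui (2015). In particular, a bounded screened set containing the true markers may be treated as fixed whenever $\log N=o(n^{1-d})$.

**Theorem 2.** *Let $k=o(n)$, $N/k\to\infty$ and $\log N=o(\sqrt n)$, and fix $\mu$ as in (C4). In (a) and (b), let $\zeta=O(1)$ and $n\zeta^2\to\infty$.*

*(a) Suppose $kL\ge(1+\varepsilon)n\zeta/2$. For every deterministic sequence of thresholds, there are two-gene models with $B=0$ satisfying (C1)–(C4), and admissible rules, for which caPC errs with probability tending to one.*

*(b) Suppose $N\ge k^{1+\varepsilon}$ and $kL_*\ge(1+\varepsilon)n\zeta/2$. For every estimator based on $(Y,M,X_M)$, there are two-gene models satisfying (C1)–(C4), and admissible rules, for which it errs with probability at least $1/2-o(1)$.*

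*(c) Fix $p$ and distinct positive definite matrices $\Sigma'\preceq\Sigma$. Assume $B=0$, (C4), $N\ge k^{1+\varepsilon}$ and*
$$kL_*\ge(1+\varepsilon)\,\frac n2\log\frac{\det\Sigma}{\det\Sigma'} .$$
*For some admissible rule, the law of $(X_M,Y)$ is within $o(1)$ in total variation of a model $Y=X_MB'+E'$. Here $B'$ is deterministic, and $E'$ is independent of $X_M$ with i.i.d. $N(0,\Sigma')$ rows.*

Part (a) shows that the constant in Theorem 1 is exact. Part (b) covers every lasso penalty and every second stage. As in Theorem 1, the estimator is not told which rule was used. If $\log k=o(\log N)$, then $L_*\sim L$, so caPC is optimal including the constant. For $N\ge k^{1+\varepsilon}$ it is optimal up to a constant factor. The quantity $L_*$ is familiar from the sparse detection boundary (Donoho and Jin, 2004).

In part (c), $\Sigma'$ may be a small multiple of a covariance faithful to any chosen DAG. Thus $O(n/\log N)$ null markers can make the screened data look like a sample from any prescribed network on the $p$ genes.

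### 3.2 Gene-by-gene screening

The rules in Theorem 2 combine several genes. A scan of each gene against its nearby markers has more structure.

- **(C5)** The candidates are divided into disjoint windows, one per gene. The rows of $X$ are i.i.d. centred Gaussian with nonsingular covariance, and different windows are independent. The set $M_j$ lies in window $j$ and has size at most $r$, where $1\le r\le N$. It is a function of the Gram matrix of $Y_j$ and the markers of that window.

Correlation within a window is unrestricted. Marginal $P$-values, stepwise regression, best subsets and the lasso with a given penalty all give rules of this type, once the selected set is capped at size $r$.

For a set $A$ of genes, let $T_A$ be the markers with a nonzero effect on some gene in $A$. Let $\Sigma_A$ be the corresponding block of $\Sigma$, and put $W_A=Y_A^\top(I-P_{M_A})Y_A$.

**Theorem 3.** *Assume (C5) and $|A|(r+1)\le n$, and put $\nu=n-|M_A|$. The following hold on the event $T_A\subseteq M_A$.*

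*(a) Given $M_A$ and the diagonal of $W_A$, the matrix $W_A$ has the law of a Wishart$(\nu,\Sigma_A)$ matrix conditioned on that diagonal.*

*(b) Suppose $S\subset A$ separates $i,j\in A$ in the graph of nonzero entries of $\Sigma_A^{-1}$. Given $M_A$, the statistic $\hat\rho_{ij|S}(M_A)$ has the classical null density, proportional to $(1-t^2)^{(\nu-|S|-3)/2}$.*

There is no restriction on $N$ or on the amount of overfitting. When $A$ contains all genes, part (b) shows that tests of undirected edges remain exact. It does not cover d-separations that fail in the moral graph. When $A=\{i,j\}\cup S$, it covers every conditional independence, which motivates the local procedure.

**Theorem 4.** *Assume (C1), (C2), (C5), $(m+2)(r+1)\le n/2$ and $r\log(eN/r)\le Kn$ for a fixed $K$. Define $\tau$ by $\tanh\tau=\frac14e^{-8K-5}\tanh\zeta$. For some $c>0$ and all large $n$, the local caPC errs with probability at most*
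$$\mathbb P(T_{\{j\}}\not\subseteq M_j\text{ for some }j)+\exp(-cn\zeta^2).$$

For bounded degree, this allows order $n/\log N$ markers per gene, whatever the size of $\zeta$ permitted by (C2). The total number of selected markers may exceed $n$.

## 4 Examples with ordinary scans

A null marker chosen for its association with a gene behaves like a noisy child of that gene. Adjusting for it can therefore open a collider.

**Theorem 5.** *Fix $p$ and a matrix $\Sigma$ faithful to a DAG $G$. Let $B=0$, let $X$ have i.i.d. $N(0,1)$ entries, and let the windows have equal size. For each gene, select the $r$ markers of its window with the smallest marginal $P$-values, and let $M$ be their union. Suppose $N/r\to\infty$, $\log N=o(n)$ and $2r\log(N/r)/n\to\kappa\in(0,\infty)$. Then, in probability,*
$$W(M)/n\to\Sigma_\kappa=\big(\Sigma^{-1}+\kappa\,\mathrm{diag}(\Sigma)^{-1}\big)^{-1}.$$
*If $\kappa$ lies outside a finite set depending on $\Sigma$, $\tau\to0$ and $\sqrt n\,\tau\to\infty$, then the skeleton returned by caPC is the moral graph of $G$ with probability tending to one.*

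Every v-structure of $G$ is then lost, although no marker has any effect. By Theorem 4, the local procedure is consistent on the same data.

An ordinary scan also comes close to the worst case at smaller scales. Let genes 1 and 2 be independent standard normal, and let gene 3 be their sum plus independent standard normal noise. Among independent standard Gaussian null markers, select the $k$ most associated with gene 3. If $N/k\to\infty$ and $kL=o(n)$, then
$$\hat\rho_{12}(M)=-\Big(\frac23+o_p(1)\Big)\frac{kL}{n}+O_p(n^{-1/2}).\tag{1}$$
This is two thirds of the largest shift allowed by Lemma 2.

## 5 Discussion

Under (C1)–(C4), the guarantee for least squares caPC extends to arbitrary admissible screening up to $k\log(N/k)\sim n\zeta/2$, and no further. Under (C5), choosing the adjustment separately for each test avoids this limit.

All our positive results require the scan to retain the true markers. When $N$ is a fixed power of $k$, the best constant over all estimators remains open, since $L_*$ and $L$ then differ by a constant factor. Theorems 3 and 4 do not cover discrete genotypes or genome-wide rules such as the one used by Gao and Cui (2015). Their selected sets also exceed the sample size, so we draw no conclusion about their estimated networks.

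## Supplementary material: proofs

### S1 Proof of Lemma 1

For $t>0$, put
$$R_t(A)=\frac{tA_{11}+A_{22}/t+2A_{12}}{tA_{11}+A_{22}/t-2A_{12}} .$$
This is a ratio of two values of the quadratic form of $A$. Hence $R_t(A')/R_t(A)\in[\lambda_1/\lambda_2,\lambda_2/\lambda_1]$. Moreover, $e^{2z(A)}$ equals $\max_tR_t(A)$ if $A_{12}\ge0$ and $\min_tR_t(A)$ if $A_{12}\le0$. This proves the first claim when $A_{12}A'_{12}\ge0$.

Otherwise, choose $\theta\in(0,1)$ so that $A''=(1-\theta)A+\theta A'$ is diagonal. The eigenvalues of $A^{-1}A''$ are $1-\theta+\theta\lambda_i$, and those of $(A'')^{-1}A'$ are $\lambda_i/(1-\theta+\theta\lambda_i)$. Both expressions increase in $\lambda_i$. The bounds for the two steps therefore add up to $\frac12\log(\lambda_2/\lambda_1)$.

If $A'\preceq A$, then $\lambda_2\le1$, so $\lambda_2/\lambda_1\le1/(\lambda_1\lambda_2)$. ∎

### S2 Proof of Lemma 2

Since $T\subseteq M$, the residuals of $(Y_i,Y_j)$ on $(X_M,Y_S)$ equal those of $(E_i,E_j)$ on $(X_M,E_S)$. Let $A_M$ be their Gram matrix. Let $\Gamma$ be the covariance of errors $i$ and $j$ given the errors in $S$.

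Condition on $X$ and $E_S$. For fixed admissible $M$, the matrix $A_M$ is Wishart$(\nu_M,\Gamma)$ with $\nu_M\ge n_0+1$. The difference $A_T-A_M$ is an independent Wishart$(k',\Gamma)$ matrix with $k'\le k$.

The eigenvalues of $\Gamma^{-1}A_T$ have density proportional to
$$(\lambda_1\lambda_2)^{(\nu_T-3)/2}(\lambda_2-\lambda_1)e^{-(\lambda_1+\lambda_2)/2}.$$
Substitute $\lambda_1=ge^{-v}$ and $\lambda_2=ge^{v}$, and integrate out $g$. The density of $v$ is proportional to $\sinh v\,(\cosh v)^{-\nu_T}$. By Lemma 1,
$$\mathbb P(|z(A_T)-z(\Gamma)|>x)\le(\cosh x)^{1-\nu_T}\le(\cosh x)^{-n_0}.$$

If $k'=0$, then $A_M=A_T$. Otherwise $V=(\det A_M/\det A_T)^{1/2}$ is the square root of Wilks' statistic in dimension two, and has the Beta$(\nu_M-1,k')$ law (Anderson, 2003, Section 8.4). For $u=(1-\eta)n_0$,
$$\mathbb EV^{-u}=\prod_{l=0}^{k'-1}\frac{\nu_M-1+l}{\nu_M-1+l-u}\le\eta^{-k}.$$
Lemma 1 and Markov's inequality give $\mathbb P(|z(A_M)-z(A_T)|>y)\le\eta^{-k}e^{-uy}$. A union bound over the at most $(eN/k)^k$ admissible sets completes the proof. ∎

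### S3 Proof of Lemma 3

Let $\psi$ be the cumulant generating function of $\mu$. Then $\psi(u)=u^2/2+O(|u|^3)$ near zero, and for all $u$,
$$|\psi(u)+\psi(-u)-u^2|\le C\min(u^2,u^4).\tag{2}$$

We use $J$ stages with $k_1=2\lfloor k/(2J)\rfloor$ columns each. Put
$$\kappa=e^{2\delta/J}-1,\qquad w^2=\kappa/k_1,\qquad w_t=(-1)^tw,\qquad D=nw^2/2 .$$
Since $\delta=O(1)$, we can fix $J$ so large that $C\kappa\le1/4$ and $\kappa\le(1+\varepsilon/2)2\delta/J$. For large $n$ we then have $D\le(1-\varepsilon/2)L$, and in case (iii) $D\le(1-\varepsilon/2)L_*$. In particular, $nw^4\to0$ by (C4).

*One stage.* Given an input $y\in\mathbb R^n$, draw independent columns $x_1,\ldots,x_{k_1}$ whose densities with respect to $\mu^{\otimes n}$ are
$$f_t(x)=\exp\Big\{w_t\langle x,y\rangle-\sum_i\psi(w_ty_i)\Big\}.$$
If $y$ is standard Gaussian, the $n$ rows of $(y,x_1,\ldots,x_{k_1})$ are i.i.d. For a single row, define
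$$V(y)=\tfrac{k_1}{2}\{\psi(wy)+\psi(-wy)\}-\tfrac{\kappa}{2}y^2 .$$
Reweighting the law of the row by $e^V/\mathbb Ee^V$ gives a density, with respect to Lebesgue measure times $\mu^{\otimes k_1}$, proportional to
$$\exp\Big\{-\tfrac{1+\kappa}{2}y^2+y\sum_tw_tx_t\Big\}.$$
Under the reweighted law,
$$y'=\sqrt{1+\kappa}\,\Big(y-\frac{1}{1+\kappa}\sum_tw_tx_t\Big)$$
is standard Gaussian and independent of the $x_t$.

By (2), $|V|\le\frac C2\kappa\min(y^2,w^2y^4)$. Hence $\mathbb E(e^V-1)^2\le\mathbb E[V^2e^{2|V|}]=O(w^4)$. The chi-square divergence of the reweighted law from the original is thus $O(w^4)$ per row. Their total variation distance over $n$ rows is $o(1)$.

*Proof of (i).* Start with input $U$, and use the vector $y'$ as the input of the next stage. Let $X^\circ$ collect the columns of all $J$ stages. Unwinding the recursion gives
$$U=X^\circ\beta+(1+\kappa)^{-J/2}y_{\rm final},\qquad0<|\beta_t|\le w .$$
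Since $(1+\kappa)^{-J/2}=e^{-\delta}$ and $J$ is fixed, the total variation claim follows by adding the errors of the stages.

With probability tending to one, every input satisfies
$$\big|\|y\|^2/n-1\big|\le n^{-1/4},\qquad\|y\|_\infty\le2\sqrt{\log n}.\tag{3}$$
Then $w\|y\|_\infty\to0$. Given such an input, the entries of a stage are independent and uniformly sub-Gaussian, with means $O(w|y_i|)$. The matrix of means has norm $O(\sqrt{\kappa n})$. The centred matrix has norm $O_p(\sqrt n+\sqrt k)$ (Vershynin, 2018, Theorem 4.4.5). This proves (i).

*The rule.* Give each column its own block of $\lfloor N/k\rfloor$ candidates, and put $H=\lfloor N/k\rfloor/L^2$. To generate $x_t$, first draw an auxiliary vector $\tilde x$ with density $f_t$.

- If $f_t(\tilde x)>H$, set $x_t=\tilde x$ and select nothing.
- Otherwise, scan the block in uniformly random order, accepting a candidate $x$ with probability $f_t(x)\mathbf 1\{f_t(x)\le H\}/H$. Select the first accepted candidate and call it $x_t$. If none is accepted, set $x_t=\tilde x$ and select nothing.

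An accepted candidate has the law $f_t$ conditioned on $f_t\le H$. Therefore $x_t$ has exactly the density $f_t$. By the random order, the selected positions are independent and uniform in their blocks, given $(U,X^\circ)$ and the set of missed columns.

Given the input, let $\pi_t=\mathbb P(f_t(\tilde x)>H)$. The column is missed with probability at most $\pi_t+\exp\{-(1-\pi_t)L^2\}$. Under (3), for bounded $\theta>0$,
$$\log\mathbb Ef_t(\tilde x)^\theta=\sum_i\{\psi((1+\theta)w_ty_i)-(1+\theta)\psi(w_ty_i)\}=\theta(1+\theta)D+o(L).$$
Since $\log H=L-o(L)$, Markov's inequality gives
$$\log\pi_t\le\theta(1+\theta)D-\theta L+o(L).\tag{4}$$

*Proof of (ii).* Take $\theta=\varepsilon/2$ in (4). Then $\log\pi_t\le-\varepsilon^3L/8+o(L)\to-\infty$. The expected number of missed columns is therefore $o(k)$.

*Proof of (iii).* Put $a=\sqrt{\log k}$ and $b=\sqrt{L_*}$. Then $L=b^2+2ab$, and $a/b$ is bounded because $N\ge k^{1+\varepsilon}$. With $\theta=a/b+\varepsilon/4$, inequality (4) gives
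$$\log(k\pi_t)\le(a-\theta b)^2-\tfrac\varepsilon2\theta(1+\theta)b^2+o(b^2)\le-\tfrac{\varepsilon^2}{16}b^2+o(b^2).$$
Also $ke^{-L^2/2}\to0$, since $L\ge\varepsilon\log k$. A union bound over the columns proves (iii). ∎

### S4 Proof of Theorem 1

Conditions (C2) and (C3) give $n_0\sim n$ and $L\to\infty$. Apply Lemma 2 with $x=\varepsilon\zeta/10$, $y=(1-\varepsilon/4)\zeta/2$ and $\eta=\varepsilon/4$, so that $x+y<\zeta/2$.

Since $\zeta$ is bounded, the first term of the bound is at most $\exp(-c_1n\zeta^2)$ for some $c_1>0$. For large $n$, the logarithm of the second term is
$$(1+o(1))kL-(1-\varepsilon/4)^2n_0\zeta/2\le-\varepsilon n\zeta/8 .$$
There are at most $p^{m+2}=\exp\{o(n\zeta^2)\}$ tests with $|S|\le m$. Outside an event of probability $\exp(-cn\zeta^2)$, condition (C1) shows that all of them are answered correctly for every admissible $M$. ∎

### S5 Proof of Theorem 2

In (a), replace $k$ by $\lceil(1+\varepsilon)n\zeta/(2L)\rceil$. In (b), do the same with $L_*$ in place of $L$. Decreasing $k$ only increases $L$ and $L_*$, so the hypotheses still hold. We may thus assume $k=o(n\zeta)$. Also $k\to\infty$, because $n\zeta\gg\sqrt n\gg\log N$. Below, Lemma 3 is applied with a smaller $\varepsilon$.

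*(a)* Let $U,V$ be independent $N(0,I_n)$ vectors, independent of $X$. For $z_0\in\{0,\zeta\}$, put
$$Y_1=(e^{z_0}U+V)/\sqrt2,\qquad Y_2=(e^{z_0}U-V)/\sqrt2 .$$
The correlation of the two genes has Fisher transform $z_0$. Apply Lemma 3(ii) to $U$, which is a linear function of $Y$, with $\delta=(1+\varepsilon/2)\zeta/2$.

Let $P^\circ$ be the projection onto the span of $X^\circ$, let $F$ be the set of missed columns, and put $\xi=U-X^\circ\beta$. Then
$$\|(I-P_M)U\|^2=\|(I-P^\circ)\xi\|^2+\|(P^\circ-P_M)U\|^2 .$$
By Lemma 3(i), the first term is $ne^{-2\delta}+O_p(\sqrt n+k)$. The second is at most
$$2\|X^\circ_F\beta_F\|^2+2\|P^\circ\xi\|^2=o_p(n\delta)+O_p(k).$$

The vector $V$ is independent of $(U,X_M)$. Hence $\|(I-P_M)V\|^2=n+O_p(\sqrt n+k)$ and $U^\top(I-P_M)V=O_p(\sqrt n)$. All these error terms are $o_p(n\zeta)$, so
$$z(\hat\rho_{12}(M))=z_0-\delta+o_p(\zeta).$$
If $\tau\le\zeta/2$, choose $z_0=0$; then caPC keeps a false edge. If $\tau>\zeta/2$, choose $z_0=\zeta$; then it deletes the true edge. Both statements hold with probability tending to one.

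*(b)* Put $\delta=\zeta/2$ and split the candidates into two halves. Lemma 3(iii) applies to each half, since halving $N$ changes $L_*$ by a factor $1+o(1)$. In both experiments below,
$$Y_1=(e^\delta U+V)/\sqrt2,\qquad Y_2=(e^\delta U-V)/\sqrt2 .$$

In experiment 0, draw $(X^\circ,U)$ from $\mathcal Q$. Plant each column of $X^\circ$ at a uniform position in its block of the first half. All other candidates have i.i.d. entries from $\mu$, and $V$ is an independent standard Gaussian vector. The rule returns the planted positions together with the markers that Lemma 3 selects for $V$ in the second half. The error parts of $e^\delta U$ and $V$ both have variance one, so the true graph is empty.

In experiment 1, plant true markers for $V$ in the second half, and select null markers for a standard Gaussian $U$ in the first. The error variances of $e^\delta U$ and $V$ are now $e^{2\delta}$ and $e^{-2\delta}$. The true graph has an edge, with Fisher transform $2\delta=\zeta$.

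Given the planted positions, each experiment is a model satisfying (C1)–(C4) with an admissible rule. By Lemma 3, both laws of $(Y,M,X_M)$ are within $o(1)$ of the law built from two independent draws from $\mathcal Q$ with uniform positions. The two error probabilities of any estimator therefore sum to at least $1-o(1)$. For some fixed planted positions, one of them is at least $1/2-o(1)$.

*(c)* Write $\Sigma=FF^\top$ and $\Sigma'=F\,\mathrm{diag}(e^{-2\delta_j})F^\top$ with $\delta_j\ge0$. Then $\Delta=\sum_j\delta_j$ equals $\frac12\log(\det\Sigma/\det\Sigma')$. The columns of $Y(F^\top)^{-1}$ are independent standard Gaussian vectors.

For each $j$ with $\delta_j>0$, apply Lemma 3(iii) to column $j$. Use at most $\lfloor k\delta_j/\Delta\rfloor$ markers from a separate set of $\lfloor N\delta_j/\Delta\rfloor$ candidates. This changes $L_*$ by a factor $1+o(1)$, so the lemma applies. Multiplying back by $F^\top$ gives the claim. ∎

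### S6 Proof of Theorem 3

Fix a possible value $M\supseteq T_A$ of $M_A$, and let $M^j$ be its part in window $j$. The matrix $Y_A$ depends on $X$ only through $X_M$. Given $(Y_A,X_M)$, the remaining columns of the windows $j\in A$ are therefore independent across windows. In window $j$ they have the form $X_{M^j}\Gamma_j+G_j$, where $\Gamma_j$ is deterministic and $G_j$ has i.i.d. centred Gaussian rows. Integrating them out gives
$$\mathbb P(M_A=M\mid Y_A,X_M)=\prod_{j\in A}\pi_j(Y_j,X_{M^j}).$$

For an orthogonal matrix $O$, the matrices $OG_j$ and $G_j$ have the same law. The rule depends only on a Gram matrix, so $\pi_j(Oy,Ox)=\pi_j(y,x)$. Taking $O$ to fix the span of $X_M$ pointwise shows that $\pi_j$ depends on the residual $(I-P_M)Y_j$ only through its length $\ell_j$.

Condition on $X_M$ and $P_MY_A$, and identify the orthogonal complement of $X_M$ with $\mathbb R^\nu$. Before conditioning on selection, the residual matrix has $\nu$ i.i.d. $N(0,\Sigma_A)$ rows. Conditioning on $M_A=M$ multiplies its density by a function of the lengths alone.

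Write $\Sigma_A^{-1}=(\omega_{ij})$. Given the lengths, the unit residual vectors $u_j$ have density proportional to
$$\exp\Big\{-\sum_{i<j}\omega_{ij}\ell_i\ell_j\langle u_i,u_j\rangle\Big\}\tag{5}$$
on the product of unit spheres, with or without selection. This density does not involve $X_M$ or $P_MY_A$, which proves (a).

For (b), split $A\setminus S$ into $A_1\ni i$ and $A_2\ni j$, with no nonzero $\omega$ between the two parts. Given $u_S$ and $u_{A_1}$, the density (5) is invariant under applying to $u_{A_2}$ any orthogonal map that fixes $u_S$. The component of $u_j$ orthogonal to $u_S$ thus has a uniform direction in a space of dimension $\nu-|S|$. Its cosine with the corresponding component of $u_i$ is $\hat\rho_{ij|S}(M_A)$, which therefore has the stated density. ∎

### S7 Proof of Theorem 4

Fix a test with $|S|\le m$. Put $A=\{i,j\}\cup S$ and $\rho=\rho_{ij|S}$, and work on the event $T_A\subseteq M_A$. Let $a_i,a_j$ be the lengths of the residuals of $Y_i,Y_j$ on $(X_{M_A},Y_S)$. Let $\sigma_i^2,\sigma_j^2$ be the error variances given the errors in $S$. Put $\nu'=n-|M_A|-|S|$, which is at least $n/2$.

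In (5), condition further on $u_S$ and on the projections of $u_i,u_j$ onto its span. The statistic $\hat\rho=\hat\rho_{ij|S}(M_A)$ then has density proportional to
$$(1-t^2)^{(\nu'-3)/2}e^{ht},\qquad h=-\omega_{ij}a_ia_j=\frac{\rho\,a_ia_j}{(1-\rho^2)\sigma_i\sigma_j}.$$
Its mode $t_*$ solves $(\nu'-3)t_*/(1-t_*^2)=h$. The log density has second derivative at most $-(\nu'-3)$. Moving a further distance $u$ away from the mode thus multiplies the density by at most $e^{-(\nu'-3)u^2/2}$. Consequently, under this conditioning,
$$\mathbb P(|\hat\rho-t_*|\ge u)\le e^{-(\nu'-3)u^2/2}.\tag{6}$$

We next bound $a_i$ and $a_j$ from below. Condition instead on $X$ and $E_S$, which fixes $M_S$. The pair $(M_i,M_j)$ has at most $(eN/r)^{2r}\le e^{2Kn}$ possible values. For each fixed value with $T_A\subseteq M_A$, the corresponding $a_i^2/\sigma_i^2$ is $\chi^2_{\nu'}$.

Put $x=e^{-8K-5}$. The Chernoff bound gives
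$$\mathbb P(\chi^2_{\nu'}\le x\nu')\le(ex)^{\nu'/2}\le e^{-2Kn-n}.$$
Outside an event of probability $2e^{-n}$, we therefore have $a_i^2\ge x\nu'\sigma_i^2$ and $a_j^2\ge x\nu'\sigma_j^2$. Then $|h|\ge x\nu'|\rho|$, which implies $|t_*|\ge x|\rho|/2$.

Thus $t_*=0$ if $\rho=0$, and $|t_*|\ge2\tanh\tau$ otherwise. By (6) with $u=\tanh\tau$, the probability that the test errs and $T_A\subseteq M_A$ is at most $2e^{-n}+\exp(-c_1n\zeta^2)$ for some $c_1>0$. A union bound over at most $p^{m+2}$ tests, with (C2), completes the proof. ∎

### S8 Proofs of Theorem 5 and equation (1)

Let $v_j=Y_j/\|Y_j\|$. Rescale each marker of window $j$ to the form $a_tv_j+g_t$, where $g_t$ is a unit vector orthogonal to $v_j$. This changes no span. The marginal $P$-value is a decreasing function of $|a_t|$. Given $Y$ and all the $a_t$, the vectors $g_t$ are independent and uniform on their spheres.

Since $\log N=o(n)$, we have $na_t^2=(1+o_p(1))Z_t^2$ uniformly in $t$, with independent standard normal $Z_t$. The sum of the $r$ largest of $N/p$ independent $\chi_1^2$ variables is $(2+o_p(1))r\log(N/r)$. Hence
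$$\sum_{t\in M_j}a_t^2=(2+o_p(1))\,r\log(N/r)/n.\tag{7}$$

Write the rescaled selected markers as $VF+Z$, where $V=(v_1,\ldots,v_p)$ and $Z$ has columns $g_t$. By (7), $FF^\top\to\kappa I_p$ in probability.

The hypotheses imply $pr=o(n)$. Representing the $g_t$ as normalized projections of independent Gaussian vectors gives $\|Z^\top Z-I\|_{\rm op}=o_p(1)$. Also $\mathbb E\|V^\top Z\|_F^2\le p^2r/(n-1)\to0$. With $R=V^\top V$, the Woodbury identity yields
$$V^\top(I-P_M)V=R-RF(I+F^\top RF)^{-1}F^\top R+o_p(1)=(R^{-1}+FF^\top)^{-1}+o_p(1).$$
Since $R$ converges to the correlation matrix of $\Sigma$ and $\|Y_j\|^2/n\to\Sigma_{jj}$, we obtain $W(M)/n\to\Sigma_\kappa$.

By faithfulness, $(\Sigma^{-1})_{ij}\ne0$ exactly when $ij$ is an edge of the moral graph. Fix such an edge and a set $S$. The partial covariance of $i,j$ given $S$ under $\Sigma_\kappa$ is a rational function of $\kappa$. As $\kappa\to\infty$, it equals
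$$-(\Sigma^{-1})_{ij}\Sigma_{ii}\Sigma_{jj}\,\kappa^{-2}+O(\kappa^{-3}).$$
It therefore has finitely many zeros. Exclude these zeros for all moral edges and all $S$. Since $\tau\to0$, no moral edge is deleted, with probability tending to one.

Now let $ij$ be a non-edge of the moral graph, and let $S$ be the set of moral neighbours of $i$. Theorem 3(b), with $A$ the set of all genes, gives $\hat\rho_{ij|S}(M)=O_p(n^{-1/2})=o_p(\tau)$. The set $S$ remains among the current neighbours of $i$. The edge $ij$ is therefore deleted by level $|S|$. This proves Theorem 5.

For (1), apply the same representation to gene 3 alone, with $r=k$. Let $a$ be the vector of selected $a_t$, and put $\gamma=\|P_MY_3\|^2/\|Y_3\|^2$. Then
$$\frac{\gamma}{1-\gamma}=a^\top(Z^\top Z)^{-1}a=(2+o_p(1))\frac{kL}{n}.$$
The vectors $Y_1-Y_3/3$ and $Y_2-Y_3/3$ are independent of $(Y_3,X)$, and their entries have covariance $-1/3$. Consequently,
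$$\frac{W(M)_{12}}{n}=\frac{1-\gamma}{3}-\frac{1-k/n}{3}+O_p(n^{-1/2}).$$
Both $W(M)_{11}/n$ and $W(M)_{22}/n$ tend to one in probability, and $k/n=o(kL/n)$. Equation (1) follows. ∎
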